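\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mh}{\mathfrak{h}}
\newcommand{\e}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}

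\begin{document}
\title{Uniform in bandwidth limit laws for smoothed empirical likelihood,\\ down to the smallest bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smoothed empirical likelihood ratio for the conditional probabilities $\PP(Y\in C\mid Z=z)$, simultaneously in $z\in H\subset\RR^d$, in $C$ belonging to a Vapnik--Chervonenkis class, and in the bandwidth $h\in[h_n,\mh_n]$. Varron and Van Keilegom found the almost sure size of its supremum and asked for a limit law. We prove that the centred supremum is asymptotically Gumbel, for every such class, as soon as $nh_n^d/\log n\to\infty$. A smoothed bootstrap then gives confidence bands of exact asymptotic level. This range goes well below $nh^d=\log^3n$, where the Gaussian approximation of the maximal deviation of a kernel estimator breaks down. We show that empirical likelihood nevertheless keeps the Gaussian centring when $nh_n^d/(\log n\,(\log\log n)^2)\to\infty$, and that this threshold is sharp. For conditional distribution functions the factor $(\log\log n)^2$ is not needed, and all constants are computed.
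\end{abstract}

\noindent{\large Key Words:} Empirical likelihood, confidence bands, extreme values, kernel smoothing, uniformity in bandwidth, Wills functional.

\section{Introduction and statement of the main results}

Let $(Y_i,Z_i)$, $i\le n$, be independent copies of a random vector $(Y,Z)\in\RR^{d'}\times\RR^d$, and let $K$ be a kernel. For a set $C$, a bandwidth $h$ and a point $z$, put
\[
m(C,h,z):=\frac{\EE\big[1_C(Y)K\big(\frac{Z-z}{h}\big)\big]}{\EE\big[K\big(\frac{Z-z}{h}\big)\big]},\qquad
\psi_{C,h,z}(y,\zeta):=K\Big(\frac{\zeta-z}{h}\Big)\big(1_C(y)-m(C,h,z)\big).
\]
Our object is the empirical log-likelihood ratio of Owen (2001),
\begin{align}
\ell_n(C,h,z)&:=-\log\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\psi_{C,h,z}(Y_i,Z_i)=0\Big\}\nonumber\\
&=\sup_\lambda\sum_{i=1}^n\log\big(1+\lambda\psi_{C,h,z}(Y_i,Z_i)\big),\label{dual}
\end{align}
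where $\lambda$ ranges over the values for which all the logarithms are defined. The inequality $\ell_n(C,h,z)\le\kappa$ says that $m(C,h,z)$ lies in the empirical likelihood interval with critical value $e^{-\kappa}$. A confidence band therefore requires the law of a supremum of $\ell_n$. Varron and Van Keilegom (2011) obtained the first order behaviour of this supremum and left its limit law as an open problem.

We make three contributions. Theorem \ref{Gum} solves the problem without any additional assumption. Theorem \ref{Gau} locates the bandwidth at which the centring constants stop being those of a Gaussian field. Theorems \ref{Cdf} and \ref{Boot} provide confidence bands. The two main tools are established in Sections \ref{scomp} and \ref{sloc}, and the theorems are proved in Sections \ref{sGum}--\ref{sBoot}.

\subsection{A result of Varron and Van Keilegom}

Let $H\subset\RR^d$ be compact with nonempty interior, and let $O\supset H$ be open. Write $\sigma^2(C,z):=\Var(1_C(Y)\mid Z=z)$. The following assumptions are in force throughout.
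\begin{itemize}
\item[$(Hf)$] $(Y,Z)$ has a density $f_{Y,Z}(y,z)$, continuous in $z\in O$. On $O$, the marginal density $f_Z$ is continuous and lies between two positive constants.
\item[$(HK)$] $K$ is bounded, vanishes outside $[-1/2,1/2]^d$ and has integral one. Its translates and dilates form a VC subgraph class.
\item[$(H\cC)$] $\cC$ is a VC class of sets and $\inf\{\sigma^2(C,z):C\in\cC,\,z\in H\}>0$.
\item[$(HV)$] $h_n\le\mh_n$, $\ nh_n^d/\log n\to\infty$, and $\log(1/\mh_n)/\log\log n\to\infty$.
\end{itemize}
Suprema over $(C,h,z)$ are taken on $\cC\times[h_n,\mh_n]\times H$. We make the usual separability assumption that they can be computed along a countable subset.

\begin{theo}[Varron, Van Keilegom, 2011]\label{VVK}
Assume also that $h_n=o(\mh_n)$, that $h_n$ and $\mh_n$ decrease, and that $nh_n^d$ and $n\mh_n^d$ increase. Then, almost surely,
\[
\Upsilon_n:=\sup_{C,h,z}\frac{\ell_n(C,h,z)}{\log(h^{-d})}\longrightarrow1.
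\]
\end{theo}

In their Remark 4 these authors note that this does not yield a band of prescribed level. From simulations they expect a nondegenerate limit after a linear transformation of $\ell_n/\log(h^{-d})$, which may depend on $(C,h,z)$.

\subsection{A limit law for every VC class}

We allow any critical function $\kappa_n:[h_n,\mh_n]\to\RR$ such that
\begin{itemize}
\item[$(H\kappa)$] $|\kappa_n(h)-\kappa_n(h')|\le A|\log(h/h')|$, for a constant $A$ not depending on $n$.
\end{itemize}
Set
\[
M_n:=\sup_{C,h,z}\big(\ell_n(C,h,z)-\kappa_n(h)\big),\qquad b_n:=\inf\{b:\PP(M_n\le b)\ge e^{-1}\}.
\]

\begin{theo}\label{Gum}
Under $(Hf)$, $(HK)$, $(H\cC)$, $(HV)$ and $(H\kappa)$, we have, for every $y\in\RR$,
\[
\PP(M_n-b_n\le y)\longrightarrow\exp(-e^{-y}).
\]
\end{theo}

The choice $\kappa_n(h)=\log(h^{-d})$ gives the expected linear transformation. In that case the proof shows that $b_n=O(\log\log n)$.

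\begin{rem}\rm
The lower bound in $(HV)$ cannot be replaced by $nh_n^d\ge c\log n$. Suppose that $K\ge0$ and $nh_n^d=c\log n$, and fix $C$. With probability at least $n^{-O(c)}$, a given window is nonempty and all its responses fall in $C$. There are $n^{1-o(1)}$ disjoint windows. Hence $\PP(M_n=\infty)\to1$ when $c$ is small.
\end{rem}

\begin{rem}\label{old}\rm
Extreme value limits go back to Bickel and Rosenblatt (1973) for kernel estimators, and to Hall and Owen (1993) for empirical likelihood with a single bandwidth. Multiscale versions were given by Sharpnack and Arias-Castro (2016) for Gaussian data and by Proksch, Werner and Munk (2018). Kabluchko and Wang (2014) treat the standardised increments of a random walk at all scales, and find limits that depend on the law of the steps.

For non-Gaussian data and general index sets, the standard route is to linearise the statistic and to approximate the linear term by a Gaussian field, as in Chernozhukov, Chetverikov and Kato (2014). For likelihood ratio scans this route has required $\gg\log^3n$ observations per window in dimension one (Frick, Munk and Sieling, 2014) and $\gg\log^{12}n$ in general (K\"onig, Munk and Werner, 2020). K\"ohne and Mies (2025) discuss this restriction and avoid it by changing the statistic.

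The route cannot lead to Theorem \ref{Gum}, even with the sharp approximations of Chernozhukov, Chetverikov, Kato and Koike (2026). Take the uniform kernel, $Y$ independent of a uniform $Z$, $\PP(Y\in C)=1/4$, and $nh^d=(\log n)^\gamma$ with $1<\gamma<3$. By Cram\'er's expansion on disjoint windows, half the squared supremum of the standardised sums $\sum_i\psi_{C,h,z}(Y_i,Z_i)$ exceeds $\log(h^{-d})$ by at least a multiple of $(\log n)^{(3-\gamma)/2}$. For the Gaussian field the excess is $O(\log\log n)$.
\end{rem}

\subsection{The exact range of the Gaussian calibration}

Let $G(C,h,z)$ be the centred Gaussian field with unit variances and the same correlations as the variables $\psi_{C,h,z}(Y,Z)$. Put
\[
M_n^G:=\sup_{C,h,z}\big(\tfrac12G(C,h,z)^2-\kappa_n(h)\big).
\]
The next theorem shows that $M_n$ behaves like $M_n^G$ in most of the range where its linearisation does not.

\begin{theo}\label{Gau}
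{\rm(i)} Under the assumptions of Theorem \ref{Gum}, the condition
\begin{equation}\label{thr}
\frac{nh_n^d}{\log n\,(\log\log n)^2}\longrightarrow\infty
\end{equation}
implies
\begin{equation}\label{kol}
\sup_{r\in\RR}\big|\PP(M_n\le r)-\PP(M_n^G\le r)\big|\longrightarrow0.
\end{equation}
{\rm(ii)} Let $d=d'=1$, $\kappa_n=0$ and $h_n=\mh_n=a\log n\,(\log\log n)^2/n$, with any $a>0$. There are a law, a kernel and a class, not depending on $n$, that satisfy $(Hf)$, $(HK)$ and $(H\cC)$ and for which \eqref{kol} fails.
\end{theo}

\begin{rem}\rm
The proofs never linearise $\ell_n$. They use the fact that each product $\prod_i(1+\lambda\psi(Y_i,Z_i))$ in \eqref{dual} is a true likelihood ratio; see Kitamura (2001) for the related large deviation properties of empirical likelihood. The change of measure of Siegmund and Yakir (2000) reduces a tail probability to the mean of a maximum of likelihood ratios. We compare this mean with its Gaussian counterpart, the Wills functional (Vitale, 1996; Mourtada, 2023).
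\end{rem}

\subsection{Asymptotic confidence bands}

As in Varron and Van Keilegom (2011), the bands are for the smoothed parameters $m(C,h,z)$. We begin with the conditional distribution function $F(y|z):=\PP(Y\le y\mid Z=z)$, which is the case they simulate.
\begin{itemize}
\item[$(HF)$] $d'=1$ and $\cC=\{(-\infty,y]:y_1\le y\le y_2\}$ with $y_1<y_2$. The density $f_{Y,Z}$ is continuous and positive on $[y_1,y_2]\times O$, the kernel $K$ is Lipschitz, $\partial H$ has measure zero, and $h_n=o(\mh_n)$.
\end{itemize}
Let $\mathbf I_K$ be the Gram matrix in $L^2(\RR^d)$ of the $d+1$ functions $\partial_1K,\dots,\partial_dK$ and $\frac d2K(\zeta)+\langle\zeta,\nabla K(\zeta)\rangle$, each divided by $\|K\|_2$. Put
\[
\Theta:=\int_H\log\frac{F(y_2|z)(1-F(y_1|z))}{F(y_1|z)(1-F(y_2|z))}\,dz,\qquad
c_0:=\pi^{-1-d/2}\,\Theta\,\sqrt{\det\mathbf I_K}.
\]

\begin{theo}\label{Cdf}
Add $(HF)$ to the assumptions of Theorem \ref{Gum}. Then \eqref{kol} holds, without condition \eqref{thr}, and
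\[
\PP(M_n\le0)-\exp\Big(-c_0\int_{h_n}^{\mh_n}\big(\log h^{-d}\big)^{1+d/2}e^{-\kappa_n(h)}\frac{dh}{h^{d+1}}\Big)\longrightarrow0.
\]
\end{theo}

\begin{coro}
Let the assumptions of Theorem \ref{Cdf} hold.

{\rm(i)} For $0<\alpha<1$, the empirical likelihood intervals with critical values $e^{-\kappa_n(h)}$, where
\[
\kappa_n(h)=\log h^{-d}+\Big(1+\frac d2\Big)\log\log h^{-d}+\log\frac{c_0\log(\mh_n/h_n)}{-\log(1-\alpha)},
\]
cover all the $m(C,h,z)$ simultaneously with probability tending to $1-\alpha$. One may replace $\Theta$ by any consistent estimator.

{\rm(ii)} Let $s_n:=\log\mh_n^{-d}$, and define $a_n$ by $\frac{c_0}d\int_{s_n}^{\log h_n^{-d}}s^{1+d/2}e^{-a_ns/s_n}ds=1$. Then
\[
\PP\big(s_n(\Upsilon_n-1)-a_n\le y\big)\longrightarrow\exp(-e^{-y}).
\]
If $\liminf\log h_n/\log\mh_n>1$, then $a_n=(2+\frac d2)\log s_n-\log\log s_n+\log\frac{2c_0}{d(d+4)}+o(1)$.
\end{coro}

\pf For (i), apply Theorem \ref{Cdf} to $\kappa_n+y$ with $y$ near $0$. For (ii), take $\kappa_n(h)=(1+(a_n+y)/s_n)\log h^{-d}$. We have $a_n\asymp\log s_n$. Under the probability density which defines $a_n$, the ratio $s/s_n$ therefore tends to $1$ with all its exponential moments. Replacing $a_n$ by $a_n+y$ thus multiplies the integral by $e^{-y}+o(1)$. In the last case the integral is equivalent to $s_n^{2+d/2}e^{-a_n}/a_n$.\fin

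For a general class, Theorem \ref{Gau}(ii) rules out a Gaussian calibration in the full range $(HV)$. Resampling from a smooth estimate works in that range. Let $\hat f_n$ be a probability density, computed from the sample, such that for some $c>0$
\begin{equation}\label{pilot}
\sup_{z\in O}\int\big|\hat f_n(y,z)-f_{Y,Z}(y,z)\big|\,dy=O_\PP(n^{-c}).
\end{equation}
An ordinary kernel estimator satisfies \eqref{pilot} if, for instance, $f_{Y,Z}$ is H\"older continuous with bounded support. Define $\hat M_n$ as $M_n$, from an $n$-sample of $\hat f_n$ and with $m(C,h,z)$ computed under $\hat f_n$. Let $\hat b_n$ be its $(1-\alpha)$-quantile given the data.

\begin{theo}\label{Boot}
Under \eqref{pilot} and the assumptions of Theorem \ref{Gum},
\[
\PP\big(\ell_n(C,h,z)\le\kappa_n(h)+\hat b_n\ \text{ for all }C,h,z\big)\longrightarrow1-\alpha.
\]
\end{theo}

In the proofs, $c$ and $A$ are positive constants which do not depend on $n$ and may change from place to place. We write $a\lesssim b$ for $a\le Ab$.

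\section{A comparison of Poisson and Gaussian likelihood ratios}\label{scomp}

Let $T$ be a finite set, with positive weights $c_t$ of sum one. For a centred Gaussian vector $(\Gamma_t)_{t\in T}$ and $\theta\ge0$, put
\[
d_{st}^2:=\EE(\Gamma_s-\Gamma_t)^2,\qquad\xi^\theta_t:=\sqrt\theta\,\Gamma_t-\tfrac\theta2\EE\Gamma_t^2,\qquad W_\Gamma(\theta):=\EE\max_tc_te^{\xi_t^\theta}.
\]
All constants in this section are absolute. In particular they do not depend on $|T|$.

\begin{prop}\label{comp}
There are $A,\e_0>0$ with the following property. Let $\Pi$ be a Poisson process with finite intensity $\nu$. Let $(g_t)_{t\in T}$ be functions with $|g_t|\le\e\le\e_0$ and $\int g_t\,d\nu=0$, and let $\EE\Gamma_s\Gamma_t=\int g_sg_t\,d\nu$. Then $\cS:=\EE\max_tc_t\prod_{X\in\Pi}(1+g_t(X))$ satisfies
\[
W_\Gamma(1-A\e)^{1+A\e}\le\cS\le W_\Gamma(1+A\e)^{1-A\e}.
\]
\end{prop}

The proof is a Lindeberg interpolation of a smoothed maximum, with a remainder controlled by the log-concavity of the smoothed weights. Log-concavity plays a similar role, for probabilities of rectangles, in the preprint arXiv:2612.19649.

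\subsection{Step 1: smoothing the maximum}

For $\beta\ge2$ and $y\in\RR^T$, let $F(y):=(\sum_te^{\beta y_t})^{1/\beta}$ and $\mu_t(y):=e^{\beta y_t}/F(y)^\beta$. Let $y^0:=(\log c_t)_t$. We have $\max_te^{y_t}\le F(y)\le(\max_te^{y_t})^{1-1/\beta}(\sum_te^{y_t})^{1/\beta}$. By H\"older's inequality, whenever the variables $e^{\xi_t}$ have mean one,
\begin{equation}\label{hol}
\EE\max_tc_te^{\xi_t}\le\EE F(y^0+\xi)\le\big(\EE\max_tc_te^{\xi_t}\big)^{1-1/\beta}.
\end{equation}
Put $\Phi_\theta(y):=\EE F(y+\xi^\theta)$. Since $\partial_tF=F\mu_t$ and $\partial_s\partial_tF=F(\beta\mu_t1_{s=t}-(\beta-1)\mu_s\mu_t)$, Gaussian integration by parts gives
\begin{equation}\label{heat}
\partial_\theta\Phi_\theta(y)=\frac14\sum_{s,t}k_{st}d_{st}^2,\qquad k_{st}:=(\beta-1)\,\EE\big[(F\mu_s\mu_t)(y+\xi^\theta)\big].
\end{equation}

\begin{lem}\label{gauss}
{\rm(i)} If $\Gamma'$ is another centred Gaussian vector and $d_{st}^2\le d_{st}'^2+\delta$ for all $s,t$, then $W_\Gamma(1)\le e^{\beta\delta}W_{\Gamma'}(1)^{1-1/\beta}$. In particular $W_\Gamma(1)\le W_{\Gamma'}(1)$ if $\delta=0$.

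{\rm(ii)} For $1/2\le\theta\le\theta'$,
\[
W_\Gamma(\theta)\le W_\Gamma(\theta')\le W_\Gamma(\theta)^{1-1/\beta}+\beta(\theta'-\theta)\max_tc_t\sum_{s,t}d_{st}^2e^{-d_{st}^2/16}.
\]
\end{lem}

\pf For (i), take $\Gamma,\Gamma'$ independent. By \eqref{heat}, the logarithmic derivative of $\theta\mapsto\EE F(y^0+\xi^\theta+\xi'^{1-\theta})$ is at most $\beta\delta$. Now use \eqref{hol}, and let $\beta\to\infty$ when $\delta=0$. For (ii), integrate \eqref{heat}, using $(F\mu_s\mu_t)(y)\le e^{(y_s+y_t)/2}$ and $\EE e^{(\xi_s^\theta+\xi_t^\theta)/2}=e^{-\theta d_{st}^2/8}$.\fin

The case $\delta=0$ of (i) is a weighted form of Theorem 4.1 of Mourtada (2023).

\subsection{Step 2: a Taylor formula}

Fix $\theta$ and omit it from the notation. Write $p_t:=\partial_t\Phi(y)=e^{y_t}q_t(y)$, where
\[
q_t(y):=\EE\big[e^{\xi_t}\mu_t(y+\xi)^{1-1/\beta}\big]\in(0,1].
\]
Then $\Phi(y)=\sum_tp_t$. The function $\mu_t$ is log-concave, and hence so is $q_t$, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Differentiation gives
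\[
(\cA w)_t:=\nabla\log q_t(y)\cdot w=p_t^{-1}\sum_sk_{st}(w_t-w_s),\qquad w\in\RR^T.
\]
The operator $\cA$ is self-adjoint in $\ell^2(p)$, with quadratic form
\[
B(w,w'):=\sum_tp_t(\cA w)_tw_t'=\frac12\sum_{s,t}k_{st}(w_s-w_t)(w_s'-w_t').
\]
Since $\sum_sk_{st}\le\beta p_t$, its norm is at most $2\beta$ in $\ell^\infty$, and hence in $\ell^2(p)$. We write $\|\cdot\|_p$ for the norm of $\ell^2(p)$.

\begin{lem}\label{taylor}
Let $\cB(w):=\Phi(y+w)-\sum_tp_te^{w_t}$. If $\|w\|_\infty\le3\e$ and $\beta\e\le1$, then
\[
\big|\cB(w)-\tfrac12B(w,w)\big|\lesssim\e\big(B(w,w)+\|\cA w\|_p^2\big).
\]
\end{lem}

\pf Let $a:=\cA w$, so that $\|a\|_\infty\le6$. For $0\le r\le1$ put
\[
e_t(r):=e^{y_t}\big(q_t(y+rw)-q_t(y)\big)-rp_ta_t.
\]
Then
\[
\frac d{dr}\cB(rw)=rB(w,we^{rw})+\sum_tw_te^{rw_t}e_t(r),
\]
and $B(w,we^{rw})=(1+O(\e))B(w,w)$ because $k_{st}\ge0$. It remains to bound $\sum_t|e_t(r)|$.

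Log-concavity gives the one-sided bound $e_t(r)\le p_t(e^{ra_t}-1-ra_t)\lesssim p_ta_t^2$. Next, $\sum_tp_ta_t=0$. So the derivative of $\sum_te_t(r)$ is the form $B(w,e^{-rw})$ computed at the point $y+rw$. Moving from $y$ to $y+rw$ multiplies each $k_{st}$ by at most $e^{O(\beta\e)}$. Hence $|\sum_te_t(r)|\lesssim B(w,w)$. We conclude from $\sum_t|e_t|=2\sum_te_t^+-\sum_te_t$.\fin

\subsection{Step 3: end of the proof of Proposition \ref{comp}}

Let $v_t:=\log(1+g_t)$. Pointwise, $|v_s-v_t|=(1+O(\e))|g_s-g_t|$. By Lemma \ref{gauss}(i) we may therefore take $\EE\Gamma_s\Gamma_t=\int v_sv_t\,d\nu$. Then \eqref{heat} reads $\partial_\theta\Phi_\theta=\frac12\int B(v,v)\,d\nu$.

We now perturb $\Phi$ so as to absorb the last term in Lemma \ref{taylor}. Let $R$ be a large constant, and set $\e_0:=1/(2R^2)$, $\beta:=1/(R^2\e)$ and $\alpha:=\pm R\e$. Define
\[
J_\theta(y,y'):=(1-\alpha)\Phi_\theta(y')+\alpha\sum_t\exp\Big(y_t'+\frac{y_t-y_t'}\alpha\Big).
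\]
A point $y'$ is critical for $J_\theta(y,\cdot)$ if and only if $y'=y-\alpha\log q(y')$. The right side is a contraction of $y'$ in $\ell^\infty$, since $2|\alpha|\beta=2/R$. So there is exactly one critical point, and it is a $C^1$ function of $(\theta,y)$. If $\alpha>0$ it is a global minimum, as $J_\theta$ is convex in $y'$. If $\alpha<0$ it is a global maximum, as $J_\theta$ is then concave in the variables $e^{\beta y_t'}$; here we use $1-1/\alpha\ge\beta$.

Let $\Psi_\theta(y)$ be the critical value. With $p$, $\cA$, $B$ and $\cB$ evaluated at the critical point $y'$,
\begin{equation}\label{env}
\Psi_\theta(y)=\Phi_\theta(y')=\sum_tp_t,\qquad\partial_\theta\Psi_\theta(y)=\frac{1-\alpha}2\int B(v,v)\,d\nu.
\end{equation}

Consider one value $v\in\RR^T$ of the jump. Put $a:=\cA v$, $I:=\|a\|_p^2$ and $w:=v-\alpha a$. Then $\|a\|_\infty\le4/R^2$, $\|w\|_\infty\le3\e$, and
\[
J_\theta(y+v,y'+w)=\sum_tp_te^{v_t}\big[(1-\alpha)e^{-\alpha a_t}+\alpha e^{(1-\alpha)a_t}\big]+(1-\alpha)\cB(w).
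\]
The bracket equals $1+\frac\alpha2a_t^2(1+O(1/R))$. Since $B(v,a)=I$ and $B(a,a)\le2\beta I$, we have $B(w,w)=B(v,v)-2\alpha I(1+O(1/R))$. Also $\e\|\cA w\|_p^2\lesssim\e I=|\alpha|I/R$. Lemma \ref{taylor} now gives
\[
J_\theta(y+v,y'+w)=\sum_tp_te^{v_t}+\frac{1-\alpha}2(1+O(\e))B(v,v)-\frac\alpha2(1+O(1/R))\,I.
\]
Fix $R$ so large that the last term has the sign of $-\alpha$. Integrate in $\nu$, using $\int(e^{v_t}-1)\,d\nu=0$ and \eqref{env}. This yields
\[
\int\big(\Psi_\theta(y+v)-\Psi_\theta(y)\big)\,d\nu\ \begin{cases}\le(1+A\e)\,\partial_\theta\Psi_\theta(y)&\text{if }\alpha>0,\\ \ge(1-A\e)\,\partial_\theta\Psi_\theta(y)&\text{if }\alpha<0.\end{cases}
\]

Let $S(r)$, $0\le r\le1$, be the compound Poisson process with jumps $v(X)$ at rate $\nu(dX)$. By Dynkin's formula, $r\mapsto\EE\Psi_{(1\pm A\e)(1-r)}(y^0+S(r))$ is nonincreasing for $\alpha>0$ and nondecreasing for $\alpha<0$. Integrability follows from $\Psi_\theta(y)\le\sum_te^{y_t}$.

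Finally we compare $\Psi$ with $\Phi$ at the two ends. Since $q_t\le1$, we have $\Psi_0\ge F$ for $\alpha>0$ and $\Psi_0\le F$ for $\alpha<0$. The choice $y_t'=y_t^0-\alpha\log\Phi_\theta(y^0)$ gives $J_\theta(y^0,y')=\Phi_\theta(y^0)^{1-\alpha}$. Therefore
\[
\Phi_{1-A\e}(y^0)^{1+R\e}\le\EE F(y^0+S(1))\le\Phi_{1+A\e}(y^0)^{1-R\e},
\]
and \eqref{hol} completes the proof.\fin

\section{Tail probabilities in a single window}\label{sloc}

A uniformly bounded class of functions is of \emph{VC type} if its $\eta$-covering numbers in $L^2(Q)$ are at most $(A/\eta)^A$, for all $\eta\le1$ and all probability measures $Q$.

In this section all objects depend on $n$, and constants do not. Let $X_1,\dots,X_N$ be i.i.d.\ with law $P$. Let $\cF=-\cF$ be a countable class of VC type with $Pf=0$ and $Pf^2\ge c$. Let $\kappa:\cF\to[0,A]$ be even. Assume that
\[
x\to\infty,\qquad\e:=\sqrt{x/N}\to0.
\]
Put $\ell(f):=\sup_\lambda\sum_i\log(1+\lambda f(X_i))$, $\bar f:=f/\sqrt{Pf^2}$ and $u:=\sqrt{2x}$. Let $G$ be centred Gaussian with covariance $P\bar f\bar f'$, and set
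\[
p(y):=\PP\Big(\sup_f(\ell(f)-\kappa(f))>x+y\Big),\qquad\cW:=\EE\sup_fe^{uG(f)-x-\kappa(f)}.
\]
We shall sometimes assume the following.
\begin{itemize}
\item[$(HB)$] For $0<\eta\le r$, every $L^2(P)$-ball of radius $r$ in $\{\bar f:f\in\cF\}$ is covered by $(Ar/\eta)^A$ brackets of $L^2(P)$-size $\eta$.
\end{itemize}

\begin{prop}\label{loc}
{\rm(a)} We have $cx^{-1/2}\le e^xp(0)\le x^A$, and $p(y)\sim e^{-y}p(0)$ for each fixed $y$.

{\rm(b)} If $\e\log x\to0$, or if $(HB)$ holds, then $p(0)\sim e^{-x}\cW/\sqrt{4\pi x}$.
\end{prop}

Since arbitrary sequences are allowed, these conclusions are uniform over families sharing the same constants. A quantity is \emph{negligible}, written $\negl$, if it is $O(x^{-k})$ for every fixed $k$. We shall use the following inequalities (Talagrand, 1996; Gin\'e and Guillou, 2001; van der Vaart and Wellner, 1996, Section 2.14 and Lemma 3.4.2).

\begin{fact}\label{emp}
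Let $U:=\sup_\phi|\sum_{i\le N}(\phi(X_i)-P\phi)|$, over a countable class with $|\phi|\le b$ and $NP\phi^2\le\sigma^2$. Then $\PP(U>A(\EE U+\sigma\sqrt r+br))\le e^{-r}$ for $r>0$.

If the functions $\phi/b$ form a class of VC type, then $\EE\exp(cU^2/(Nb^2))\le2$. If moreover $\sigma^2\le Nb^2$, then $\EE U\lesssim\sigma\sqrt l+bl$ with $l=\log(2b\sqrt N/\sigma)$.

If $\sigma\lesssim1$ and, for all $\eta\le\sigma$, the class is covered by $(A/\eta)^A$ brackets of $L^2(NP)$-size $\eta$, then the same bound on $\EE U$ holds with $l=\log(2+1/\sigma)$.
\end{fact}

\subsection{Step 1: likelihood ratios and discretisation}

Call $g$ a \emph{tilt} if $Pg=0$ and $|g|\lesssim\e$. Write
\[
\|g\|^2:=NPg^2,\qquad v_g:=\log(1+g),\qquad S_g:=\sum_iv_g(X_i),\qquad L_g:=e^{S_g}.
\]
Under $\PP_g:=L_g\PP$ the sample is i.i.d.\ with law $P_g:=(1+g)P$. Put $D(g):=\EE_gS_g$ and $V_g:=\Var_gS_g$. For a family $(g_t)$ we replace the subscript $g_t$ by $t$. Taylor's formula shows that $2D(g)$ and $V_g$ are both $(1+O(\e))\|g\|^2$, and that
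\begin{equation}\label{hel}
\EE\sqrt{L_gL_{g'}}\le\exp(-\|g-g'\|^2/10).
\end{equation}
For any finite family of likelihood ratios we also have
\begin{equation}\label{low}
\EE\max_tL_t\ge\sum_t\EE_t\frac{L_t}{\sum_sL_s}\ge\sum_t\Big(\sum_s\EE\sqrt{L_sL_t}\Big)^{-2},
\end{equation}
by $\sum_sL_s/L_t\le(\sum_s\sqrt{L_s/L_t})^2$ and Jensen's inequality.

Let $\chi(r):=e^{-r}1_{r>0}$, and let $\varphi_V$ be the $N(0,V)$ density.

\begin{lem}\label{llt}
Let $S$ be a sum of independent variables bounded by $A\e$, with variance $V\ge x^{1/2}$. Uniformly in $a\in\RR$ and in bounded $y$, we have $\EE\chi(S-a)\lesssim V^{-1/2}$ and
\[
\EE\chi(S-a-y)=(1+o(1))\varphi_V(a-\EE S)+\negl.
\]
\end{lem}

\pf By the Berry--Esseen theorem, the mean of a function of $S$ of total variation $O(1)$ differs from its Gaussian value by $O(\e V^{-1/2})$. This gives the first bound. If $|a-\EE S|>\sqrt V\log x$, both sides of the second formula are negligible, by Bernstein's inequality.

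Otherwise, tilt the law of $S$ by $e^{\tau S}$ with $\tau:=(a-\EE S)/V$. We have $\EE e^{\tau(S-a-y)}=e^{-\tau^2V/2+o(1)}$. Under the tilted law, $S$ has mean $a+o(\sqrt V)$ and variance $(1+o(1))V$. By the Berry--Esseen theorem, the tilted mean of $\chi(S-a-y)^{1+\tau}$ is equivalent to $(2\pi V)^{-1/2}$.\fin

By Fact \ref{emp}, outside an event $\mathcal N$ of probability at most $e^{-2x}$, all $f\in\cF$ satisfy $|\sum_if(X_i)|\lesssim\sqrt{Nx}$ and $\sum_if^2(X_i)\ge cN$. Then $S_{\lambda f}\le A|\lambda|\sqrt{Nx}-c\lambda^2N$ for small $|\lambda|$. By concavity in $\lambda$ there is a constant $A_0$ such that, outside $\mathcal N$,
\begin{equation}\label{range}
\ell(f)=\max_{|\lambda|\le A_0\e}S_{\lambda f},\qquad\max_{|\lambda|\le\e/A_0}S_{\lambda f}\le x/2\qquad\text{for all }f\in\cF.
\end{equation}

Let $\cG$ be a family of tilts $\lambda f$, each carrying the value $\kappa(f)$. A \emph{fine net} is a subfamily $T$ with $|T|\le x^A$, such that each member of $\cG$ can be assigned to some $t\in T$ within $O(x^{-5})$ of it, both in $\|\cdot\|$ and in $\kappa$. Fine nets exist because $\cF$ is of VC type. Let $\Omega_t$ be the supremum of $|S_g-S_t|$ over the $g$ assigned to $t$.

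\begin{lem}\label{net}
There is $A_1$ such that, for each fixed $k$, eventually $\max_t\EE_tx^{k\Omega_t}\le x^{A_1}$. Consequently, for each $\delta>0$,
\begin{equation}\label{osc}
e^x\,\PP\big(S_t+\Omega_t>x-A\text{ and }\Omega_t>\delta\text{ for some }t\big)\le e^A\sum_t\EE_t\big[e^{\Omega_t};\Omega_t>\delta\big]=\negl.
\end{equation}
\end{lem}

\pf Suppose first that $N>x^2$. We have $|\EE_t(S_g-S_t)|\lesssim\|g-g_t\|^2$. Fact \ref{emp}, with $b\asymp\e\le x^{-1/2}$ and $\sigma\asymp x^{-5}$, gives $\EE_t\exp(x^{1/3}\Omega_t)\lesssim1$.

If $N\le x^2$, we use a large ghost sample, as in Koml\'os, Pach and Woeginger (1992). Draw an i.i.d.\ array from $P_t$ with $N$ rows and $m:=\lceil x^2\rceil$ columns, and obtain $X_i$ by choosing an entry of row $i$ at random. Consider the functions $\phi=|v_g-v_t|$, and let $U$ be the supremum of $m^{-1}\sum_{\rm array}\phi$. We have $NP_t\phi\lesssim x^{-4}$ and $\e\sqrt{N/m}\le x^{-1/2}$. Hence $\EE\exp(x^{1/4}U)\lesssim1$ by Fact \ref{emp}.

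Given the array, the functions $\phi$ admit a $1/x$-net of size at most $x^A$ for the norm $\sum_{\rm array}|\cdot|$. For each $\phi$ in this net,
\[
\EE\big[x^{k\sum_i\phi(X_i)}\,\big|\,\text{array}\big]\le\exp\big(kx^{Ak\e}(\log x)\,U\big)\le\exp(x^{1/4}U)
\]
eventually. Summing over the net proves the first claim. The inequality in \eqref{osc} is a change of measure, and the last assertion follows by letting $k$ be large.\fin

\subsection{Step 2: finite families}

\begin{lem}\label{fini}
Let $(g_t)_{t\in T}$ be tilts with $|T|\le x^A$ and $\|g_t\|^2\ge cx$. Let $\kappa_t\in[0,A]$ and $\cL:=\max_tL_te^{-\kappa_t}$.

{\rm(a)} For fixed $y$, $\ e^{x+y}\PP(\cL>e^{x+y})=(1+o(1))\,e^x\PP(\cL>e^x)+\negl$.

{\rm(b)} If $D(g_t)=x$ for all $t$, then $e^x\PP(\cL>e^x)\sim\EE\cL/\sqrt{4\pi x}$.
\end{lem}

\pf Put $\Sigma:=\sum_tL_t$ and $w:=\cL/\Sigma\le1$. Inserting $1=\sum_tL_t/\Sigma$, as in Siegmund and Yakir (2000), gives
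\begin{equation}\label{sy}
e^{x+y}\PP(\cL>e^{x+y})=\sum_t\EE_t\big[w\,\chi(\log\cL-x-y)\big],\qquad\EE\cL=\sum_t\EE_tw.
\end{equation}
Fix $t$; all estimates below are uniform in $t$. Set $\theta:=x^{-1/4}$, $\rho:=\log^2x$ and $\tau_0:=x^{-1/2}\log x$. In (a) take $\tau=0$, and in (b) let $|\tau|\le\tau_0$. Let $P_{t,\tau}$ be the law proportional to $e^{\tau v_t}P_t$, let $\PP_{t,\tau}$ be the law of a sample from it, and put
\[
a(\tau,y):=\EE_{t,\tau}\big[w\,\chi(\log\cL-x-y)\big].
\]

\emph{Splitting the sample.} Write $P_{t,\tau}=(1-\theta)P_t+\theta R_\tau$. Here $R_\tau$ is a probability measure, because
\begin{equation}\label{mix}
\frac{dR_\tau}{dP_t}=1+\theta^{-1}\big(\tau(v_t-P_tv_t)+O(\tau^2\e^2)\big)=1+o(1).
\end{equation}
The sample thus consists of $N-J$ observations from $P_t$ and $J$ observations from $R_\tau$, where $J$ is binomial $(N,\theta)$. We mark quantities computed from these two parts by one and two primes. The law of $(J,w',\cL')$ does not depend on $\tau$. Outside an event of negligible probability, $|J/(\theta N)-1|\le x^{-1/4}$, and we restrict attention to such $J$.

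We claim that for fixed $\delta>0$, outside an event of negligible probability,
\begin{equation}\label{stab}
|\log\cL-\log\cL'-S_t''|\le\delta,\qquad|\log(w/w')|\le\delta.
\end{equation}
Consider first the indices $s$ with $\|g_s-g_t\|>\rho$. By \eqref{hel} and Markov's inequality, all the ratios $L_s/L_t$ and $L_s'/L_t'$ are at most $e^{-c\rho^2}$, except with $\PP_t$-probability $e^{-c\rho^2}$. The density $d\PP_{t,\tau}/d\PP_t$ has $L^2$-norm $e^{O(\log^2x)}$, so the same is true under $\PP_{t,\tau}$. These indices can therefore be ignored in $\cL,\cL',\Sigma,\Sigma'$.

Now let $\|g_s-g_t\|\le\rho$ and $\Delta:=S_s''-S_t''$, and condition on $J$. We have $\Var\Delta\lesssim\theta\rho^2$. By \eqref{mix},
\[
|\EE\Delta|\lesssim\theta\rho^2+|\tau|\,N|\Cov_{P_t}(v_s-v_t,v_t)|+\tau^2\rho\sqrt x.
\]
Taylor's formula shows that $N\Cov_{P_t}(v_s-v_t,v_t)$ and $D(g_s)-D(g_t)$ are both equal to $NP[(g_s-g_t)v_t]+O(\rho^2)$. In (b) the second quantity vanishes, and in (a) we have $\tau=0$. So $\EE\Delta=o(1)$ in both cases. For any fixed real $k$,
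\[
\log\EE\,x^{k(\Delta-\EE\Delta)}\lesssim k^2(\log x)^2x^{A|k|\e}\theta\rho^2\longrightarrow0.
\]
Hence $\PP(|\Delta|>\delta/3)$ is negligible. A union bound proves \eqref{stab}.

Let $m(\tau)$ and $V(\tau)$ be the mean and variance of $S_t''$ given $J$. Note that $V(\tau)\sim\theta V_t\asymp x^{3/4}$. For $|r'-r|\le\delta$ we have $e^{-2\delta}\chi(r-\delta)\le\chi(r')\le e^{2\delta}\chi(r+\delta)$. We use \eqref{stab}, apply Lemma \ref{llt} to $S_t''$, and let $\delta\downarrow0$. The result is
\begin{equation}\label{rep}
a(\tau,y)=(1+o(1))\,\EE\big[w'\varphi_{V(\tau)}\big(x-\log\cL'-m(\tau)\big)\big]+\negl.
\end{equation}
The expectation on the right does not involve $y$. With \eqref{sy}, this proves (a).

\emph{Integration in $\tau$.} In case (b),
\[
\frac{d\PP_{t,\tau}}{d\PP_t}=\exp\big(\tau(S_t-x)-\tau^2V_t/2+o(1)\big).
\]
We have $\log\cL-S_t\ge-A$, and $\PP_t(\log\cL-S_t>x^{1/4})\le|T|e^{-x^{1/4}}$. So the event $|S_t-x|>x^{1/4}$ makes a negligible contribution to $a(\tau,0)$. Consequently
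\begin{equation}\label{shape}
a(\tau,0)=(1+o(1))\,e^{-\tau^2V_t/2}a(0,0)+\negl.
\end{equation}
We integrate \eqref{rep} and \eqref{shape} against $V_t\,d\tau$ on $[-\tau_0,\tau_0]$. By \eqref{mix},
\[
m(\tau)=Jx/N+\tau V_tJ/(\theta N)+O(\log^2x).
\]
The integral of the Gaussian density in \eqref{rep} is therefore bounded. It tends to $1$ uniformly on the event $|x-\log\cL'-Jx/N|\le\tau_0V_t/2$. The complement of this event has negligible probability, by Bernstein's inequality for $S_t'$ and the above bound applied to $\log\cL'-S_t'$. Using \eqref{stab} once more, we obtain
\[
\sqrt{2\pi V_t}\,a(0,0)=(1+o(1))\,\EE w'+\negl=(1+o(1))\,\EE_tw+\negl.
\]
Since $V_t\sim2x$ and $\EE\cL\ge e^{-A}$, summing over $t$ proves (b).\fin

\noindent\textbf{Proof of Proposition \ref{loc}(a)}: Let $T$ be a fine net of $\{\lambda f:\e/A_0\le\lambda\le A_0\e\}$. By \eqref{range} and \eqref{osc}, for fixed $y$ and $\delta>0$,
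\begin{equation}\label{sand}
\PP(\cL>e^{x+y})\le p(y)\le\PP(\cL>e^{x+y-\delta})+e^{-x}\negl.
\end{equation}
Markov's inequality gives $e^xp(0)\le x^A$. Lemma \ref{fini}(b), applied to a single tilt, gives $e^xp(0)\ge cx^{-1/2}$. The remaining claim follows from \eqref{sand} and Lemma \ref{fini}(a).\fin

\subsection{Step 3: the case $\e\log x\to0$}

For $f\in\cF$, let $g_f=\lambda_ff$ be the tilt with $\lambda_f>0$ and $D(g_f)=x$. Put $\varrho(f,f'):=u\|\bar f-\bar f'\|_{L^2(P)}$. The next three estimates require only $\e\to0$.

\emph{Distances.} We have $D(g)=\|g\|^2/2+NP\phi(g)$ for a function $\phi$ with $|\phi'(r)|\le r^2$ near $0$. Comparing $D(g_f)$ with $D(g_{f'})$ gives the first relation in
\begin{equation}\label{dist}
\big|\|g_f\|-\|g_{f'}\|\big|\lesssim\e\|g_f-g_{f'}\|,\qquad\|g_f-g_{f'}\|=(1+O(\e))\varrho(f,f').
\end{equation}
The second follows from $\|g_f-g_{f'}\|^2=(\|g_f\|-\|g_{f'}\|)^2+\|g_f\|\|g_{f'}\|\varrho(f,f')^2/u^2$.

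\emph{Removing the maximisation in $\lambda$.} For $g=g_f$, put
\[
Q_g:=\sum_i\Big(v_g-\frac g{1+g}\Big)(X_i),\qquad\Xi_g:=\frac{|Q_g-x-\kappa(f)|}{\sqrt x}.
\]
At $b=1$, the function $b\mapsto b\,(S_{g/b}-x-\kappa(f))$ has value $S_g-x-\kappa(f)$ and derivative $Q_g-x-\kappa(f)$. Outside $\mathcal N$, its second derivative is at most $-cx$ on any fixed compact subset of $(0,\infty)$. By \eqref{range}, outside $\mathcal N$,
\begin{equation}\label{rad}
\ell(f)>x+\kappa(f)\quad\Longrightarrow\quad S_g+A\,\Xi_g^2>x+\kappa(f)\ \text{ for }g=g_f\text{ or }g=g_{-f}.
\end{equation}
The summands of $Q_g$ are $O(\e^2)$, and $\EE_gQ_g=x$. Thus $|\EE_tQ_g-x|\lesssim\e\sqrt x$ when $\|g-g_t\|\le3$. Let $\Xi_t^*$ be the supremum of $\Xi_g$ over these $g$. Fact \ref{emp}, with $b\asymp\e^2$, gives
\begin{equation}\label{xi}
\EE_t\exp\big(c\,\Xi_t^{*2}/(\e^2+x^{-1})\big)\lesssim1.
\end{equation}

\emph{Comparison with the Gaussian field.} Let $T\subset\{g_f\}$ with $|T|\le x^A$, and put
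\[
\cW_T(\theta):=\EE\max_{g_f\in T}e^{\sqrt\theta uG(f)-\theta x-\kappa(f)}.
\]
For fixed tilts, $\cL$ is a submartingale in the sample size, with mean at most $|T|$. Up to $o(1)$, its mean therefore lies between its values for Poisson sample sizes of means $N\pm N^{2/3}$. Let $\theta_\pm:=1\pm A(\e+N^{-1/3})$. Proposition \ref{comp}, \eqref{dist} and Lemma \ref{gauss}(i) give
\begin{equation}\label{cmp}
\cW_T(\theta_-)\Big(\frac{|T|}{\cW_T(\theta_-)}\Big)^{-A\e}-o(1)\le\EE\cL\le\cW_T(\theta_+)\Big(\frac{|T|}{\cW_T(\theta_+)}\Big)^{A\e}+o(1).
\end{equation}

Now suppose that $\e\log x\to0$, and let $T$ be a fine net of $\{g_f\}$. By \eqref{xi}, the variables $\Omega_t+A\,\Xi_t^{*2}$ also satisfy the conclusions of Lemma \ref{net}. With \eqref{rad}, this gives \eqref{sand} at $y=0$ for the present net. Lemma \ref{fini} then yields $p(0)\sim e^{-x}\EE\cL/\sqrt{4\pi x}$.

The variable $U:=\max_T(uG-\kappa)$ is a $u$-Lipschitz function of a standard Gaussian vector. By Herbst's argument (Ledoux, 2001, Section 5.1), $b\mapsto b^{-1}\log\EE e^{bU-b^2x}$ is nonincreasing. Moreover $\log\cW_T(b^2)$ is nondecreasing in $b$, and equals $\log\EE e^{bU-b^2x}+O(|b-1|)$. It follows that
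\[
|\log\cW_T(\theta_\pm)-\log\cW_T(1)|\lesssim|\theta_\pm-1|\log x\longrightarrow0.
\]
So \eqref{cmp} gives $\EE\cL\sim\cW_T(1)$.

Finally, let $\omega$ be the modulus of continuity of $uG$ at $\varrho$-distance $Ax^{-5}$. The inequalities of Dudley and Borell give $\EE[e^{2\omega};\omega>\delta]\le e^{-x^2}$ eventually, while $\EE e^{2(U-x)}\le|T|e^{2x}$. By the Cauchy--Schwarz inequality, $\cW_T(1)\sim\cW$. This proves the first case of (b).

\subsection{Step 4: end of the proof of Proposition \ref{loc}}

Assume $(HB)$, and fix a small $\eta>0$. Let $T_1\subset T_\eta$ be maximal $1$-separated and $\eta$-separated subsets of $\cF$ for the distance $\varrho(f,f')+|\kappa(f)-\kappa(f')|$. We identify $f$ with $g_f$.

By $(HB)$, a $\varrho$-ball of radius $r\ge1$ contains at most $(Ar/\eta)^A$ points of $T_\eta$, and at most $(Ar)^A$ points of $T_1$. By \eqref{low}, $\cW_{T_\eta}(\theta)\ge c|T_1|$ for $\theta\ge1/2$, with $c$ independent of $\eta$. In particular $|T_\eta|/\cW_{T_\eta}(\theta_\pm)$ is bounded for fixed $\eta$. Lemma \ref{gauss}(ii), with $\beta$ arbitrarily large, gives $\cW_{T_\eta}(\theta_\pm)\sim\cW_{T_\eta}(1)$. By \eqref{cmp} and Lemma \ref{fini}, the maximum $\cL$ over $T_\eta$ satisfies
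\begin{equation}\label{coarse}
\PP(\cL>e^{x+y})\sim e^{-x-y}\cW_{T_\eta}(1)/\sqrt{4\pi x}.
\end{equation}

We now bound what is lost by using $T_\eta$. Fix $t\in T_1$, consider the functions within distance $2$ of $t$, and split the sample into two halves $j=1,2$. For the $j$-th half, let $\omega_j(r)$ be the modulus of continuity of $f\mapsto S_{g_f}$ at $\varrho$-distance $r$, and let $\Xi_j$ be the supremum of $|Q_{g_f}-\EE_tQ_{g_f}|/\sqrt x$. Put
\[
U_j:=\omega_j(1)+\eta^{-1/2}\big(\omega_j(\eta)+\Xi_j^2\big).
\]
The increments in $\omega_j(r)$ have $\PP_t$-means and standard deviations $O(r)$. By $(HB)$ and \eqref{dist}, the functions $v_{g_f}$ under consideration are covered by $(A/r)^A$ brackets of $\|\cdot\|$-size $r$, for all $r\le1$. Fact \ref{emp} shows that, for each fixed $k$, $\limsup\max_t\EE_te^{kU_j}$ is bounded independently of $\eta$.

Suppose that $\mathcal N$ does not occur, that $\ell(f)>x+\kappa(f)$ for some $f$, and that $\log\cL\le x-\eta^{1/4}$. By \eqref{rad}, there are $t\in T_1$ and $j$ such that
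\[
U_j\ge c\eta^{-1/4},\qquad S_t>x-AU_j.
\]
Condition on the $j$-th half. By Lemma \ref{llt} and a change of measure, the contribution of the other half to $S_t$ exceeds any level $a$ with probability $\lesssim x^{-1/2}e^{-a}$. The last event therefore has probability
\[
\lesssim x^{-1/2}e^{-x}\,\EE_t\big[e^{AU_j};U_j\ge c\eta^{-1/4}\big]\lesssim\eta\,x^{-1/2}e^{-x}.
\]
Sum over $t\in T_1$ and use \eqref{coarse}. We obtain
\[
\limsup\Big|\frac{\sqrt{4\pi x}\,e^xp(0)}{\cW_{T_\eta}(1)}-1\Big|\lesssim\eta^{1/4}.
\]
The set $T_\eta$ does not depend on $N$. Applying this bound with $N=\lceil x^2\rceil$, a case covered by Step 3, shows that $\limsup|\cW/\cW_{T_\eta}(1)-1|\lesssim\eta^{1/4}$. Letting $\eta\downarrow0$ completes the proof.\fin

\section{Proof of Theorem \ref{Gum}}\label{sGum}

By $(Hf)$, $(HK)$, $(H\cC)$ and Scheff\'e's lemma, for $z$ near $H$, $h\le\mh_n$ and $n$ large,
\begin{equation}\label{bounds}
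c\le f_Z(z)\le A,\qquad\sigma^2(C,z)\ge c,\qquad|m(C,h,z)|\le A.
\end{equation}
These are the only properties of the law that are used in this section. The law may therefore depend on $n$.

\subsection{Step 1: cells and Poissonisation}

Cut $[\log h_n,\log\mh_n]$ into as few equal intervals of length at most $1$ as possible. We call them \emph{layers}. For a layer with largest bandwidth $\bar h$, put $s:=\log\bar h^{-d}$ and tile $\RR^d$ by cubes of side $\bar h$. A \emph{cell} $i$ is the set of $(C,h,z)$ with $h$ in a given layer and $z\in H$ in a given cube. Let $s_i$ be the corresponding value of $s$, and let $Q_i$ be the concentric cube of side $2\bar h$. A layer has $\asymp e^s$ nonempty cells. By $(HV)$, we have $s\le\log n$, $\min s/\log\log n\to\infty$ and $\sum_{\rm layers}s^{-2}\to0$.

On the cell $i$, the statistic $\ell_n$ depends only on the observations with $Z\in Q_i$. Their number $N$ is $\asymp n\bar h^d$, except with probability $e^{-cn\bar h^d}\le e^{-3s}$. Given $N$, they are i.i.d. By \eqref{bounds}, the functions $\pm\psi_{C,h,z}$ then satisfy the assumptions of Section \ref{sloc} for any $x\sim s$. The same applies to a union of boundedly many cells of comparable bandwidths that lie in a cube of side $O(\bar h)$.

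Let us replace $n$ by an independent Poisson variable of mean $n$. With probability tending to one, this adds or removes at most $n^{3/5}$ observations. Apply \eqref{range} with $x=s$ in each cell. With probability tending to one, for both samples, all the suprema in \eqref{dual} are attained with $|\lambda|\lesssim(\log n/(nh^d))^{1/2}$. We bound, for such $\lambda$, the sum of $\log(1+\lambda\psi_{C,h,z})$ over the added or removed observations.

If $nh^d\le n^{1/4}$, then with probability tending to one no window contains six of these observations, and each term is $o(1)$. If $nh^d>n^{1/4}$, the terms are bounded by $n^{-1/9}$, and the sums of their means and of their second moments are $O(n^{-1/3})$. Fact \ref{emp} shows that the supremum is $o_\PP(1)$.

Thus Poissonisation changes $M_n$ by $o_\PP(1)$. From now on the sample is Poissonised. For later use we allow its mean size to be any $n'\ge n$, with the bandwidths and $\kappa_n$ unchanged.

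\subsection{Step 2: the relevant layers}

Fix $y$. Let $E_i$ be the event that $\ell_n-\kappa_n$ exceeds $y$ somewhere on the cell $i$, and let $p_i:=\PP(E_i)$. Let $x_i$ be the minimum of $\kappa_n$ on its layer.

Suppose that some layer has $x_i\le s_i-\log s_i$. By Proposition \ref{loc}(a), its cells satisfy $p_i\ge cs_i^{1/2}e^{-s_i}$. At least $ce^{s_i}$ of them have disjoint cubes $Q_i$, so $\PP(M_n\le y)\le\exp(-c\sqrt{s_i})\to0$. We call this the \emph{degenerate} case.

In the other direction, if $A_2$ is large, the layers with $x_i>s_i+A_2\log s_i$ contribute at most $A\sum_{\rm layers}s^{-2}=o(1)$ to $\sum_ip_i$. We discard them. Outside the degenerate case, the remaining cells satisfy
\begin{equation}\label{rel}
|x_i-s_i|\lesssim\log s_i,\qquad p_i\le s_i^Ae^{-s_i}.
\end{equation}

\subsection{Step 3: Poisson approximation}

\begin{fact}[Arratia, Goldstein, Gordon, 1989]\label{agg}
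Let $I_i$ be finitely many indicators, and suppose that $I_i$ is independent of $(I_j)_{j\notin B_i}$, where $i\in B_i$. Then
\[
\Big|\PP\Big(\sum_iI_i=0\Big)-\exp\Big(-\sum_i\EE I_i\Big)\Big|\le\sum_i\sum_{j\in B_i}\big(\EE I_i\,\EE I_j+1_{j\ne i}\,\EE I_iI_j\big).
\]
\end{fact}

In each cell choose a fine net $T_i$ of tilts $\lambda\psi_{C,h,z}$ with $|\lambda|\asymp(s_i/(n'\bar h^d))^{1/2}$. One net serves for all the typical values of $N$. Put $E_i':=E_i\cap\{\max_{T_i}S_t>x_i+y-1\}$. By \eqref{range}, \eqref{osc} and \eqref{rel}, we have $\sum_i\PP(E_i\setminus E_i')\to0$.

For $g\in T_i$ and $g'\in T_j$ with $s_i\le s_j$, we have
\[
n'\EE g'^2\ge cs_j,\qquad n'|\EE gg'|\lesssim s_je^{-(s_j-s_i)/2}.
\]
Fix $R$ so large that $n'\EE(g-g')^2\ge cs_j$ whenever $s_j-s_i>R$. Two distinct cells are \emph{adjacent} if $Q_i\cap Q_j\ne\emptyset$ and $|s_i-s_j|\le R$. Each cell has boundedly many adjacent cells. Let $Q_i^*$ be the union of $Q_i$ and of the cubes of the adjacent cells, and let $B_i:=\{j:Q_i^*\cap Q_j^*\ne\emptyset\}$.

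\begin{lem}\label{pairs}
We have $\sum_i\sum_{j\in B_i}p_ip_j\to0$. The sum of $\PP(E_i'\cap E_j')$ over distinct nonadjacent cells with $j\in B_i$ also tends to $0$.
\end{lem}

\pf Two layers with $s_i\le s_j$ contain $O(e^{s_j})$ pairs with $j\in B_i$. Any terms bounded by $s_j^Ae^{-s_i-s_j}$ therefore have a total of at most $(\log n)^A\mh_n^d$, which tends to $0$ by $(HV)$. This covers the first sum. It also covers the nonadjacent pairs with $s_j-s_i\le R$, whose events are independent.

If $s_j-s_i\ge2\log s_j$, then $\EE L_gL_{g'}=\exp(n'\EE gg')\lesssim1$. Markov's inequality again gives $\PP(E_i'\cap E_j')\le s_j^Ae^{-s_i-s_j}$.

In the remaining range we use the Poisson form of \eqref{hel}, which gives $\EE\sqrt{L_gL_{g'}}\le e^{-cs_j}$. Hence $\PP(E_i'\cap E_j')\le s_j^Ae^{-(1+c)s_j}$, and the total is at most $\sum_{\rm layers}s^Ae^{-cs}\to0$.\fin

Order the cells in any way. Let $I_i$ indicate that $E_i'$ occurs and that no $E_j'$ occurs with $j<i$ adjacent to $i$. Then $\sum_iI_i=0$ if and only if no $E_i'$ occurs, and $I_iI_j=0$ for adjacent cells. Let $E_i^-$ be the union of the $E_j$ with $j<i$ adjacent to $i$. Fact \ref{agg} and Lemma \ref{pairs} give
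\begin{equation}\label{poi}
\PP(M_n\le y)=e^{-\Lambda}+o(1),\qquad\Lambda:=\sum_i\big(\PP(E_i\cup E_i^-)-\PP(E_i^-)\big).
\end{equation}
We can also colour the cells with a bounded number $k_0$ of colours, so that adjacent cells have different colours. Applying Fact \ref{agg} to the events $E_i'$ of one colour gives the second inequality in
\begin{equation}\label{col}
1-\sum_ip_i-o(1)\le\PP(M_n\le y)\le\exp\Big(-\frac1{k_0}\sum_ip_i\Big)+o(1).
\end{equation}

\subsection{Step 4: end of the proof of Theorem \ref{Gum}}

A \emph{block} is a nonempty union of retained cells, all equal or adjacent to a common cell. Its \emph{probability} is that of the union of its events $E_j$. Proposition \ref{loc} applies to a block, with $x$ the minimum of $\kappa_n$ on it and $\kappa=\kappa_n-x$. A \emph{model} consists of a sequence of laws satisfying \eqref{bounds}, of mean sample sizes $n'\ge n$, and of a level $y$.

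\begin{lem}\label{trans}
Consider two models with the same $K$, $\cC$, $H$, bandwidths and $\kappa_n$, and let $P_1$, $P_2$ be the corresponding values of $\PP(M_n\le y)$. Let $\gamma>0$. Suppose that, outside the degenerate case, the block probabilities of the second model are uniformly $\gamma+o(1)$ times those of the first. Then $P_2=P_1^\gamma+o(1)$.
\end{lem}

\pf We argue along subsequences. In the degenerate case, or if $\sum_ip_i\to\infty$, both probabilities tend to $0$, by Step 2 and \eqref{col}. If $\sum_ip_i$ is bounded, then $\Lambda_2=\gamma\Lambda_1+o(\sum_ip_i)$ in \eqref{poi}.\fin

Replace $\kappa_n$ by $\kappa_n+b_n$, and compare the levels $0$ and $y$. Proposition \ref{loc}(a) and Lemma \ref{trans} show that, for every $y$,
\[
\PP(M_n\le y)=\PP(M_n\le0)^{\exp(-y)}+o(1).
\]
Along a subsequence, the limit is thus $q^{\exp(-y)}$ for some $q\in[0,1]$. By Step 1, the same limit holds for the original sample. The definition of $b_n$ gives $q^{\exp(\delta)}\le e^{-1}\le q^{\exp(-\delta)}$ for every $\delta>0$. Hence $q=e^{-1}$.\fin

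\section{Proof of Theorem \ref{Gau}}\label{sGau}

\subsection{Sufficiency}

Fix $n$, and let $M_{n,n'}$ be the statistic computed from a Poisson sample of mean size $n'$. The functions $\psi_{C,h,z}$ form a bounded Donsker class, with variances bounded away from zero. As $n'\to\infty$, a second order expansion of \eqref{dual} shows that $M_{n,n'}\to M_n^G$ in law. Choose $n'\ge n^2$ so large that the L\'evy distance between these two laws is at most $1/n$.

For this $n'$ we have $\e\log x\to0$ uniformly over blocks. Under \eqref{thr} the same holds for the sample size $n$, because $x\lesssim\log n$. By Proposition \ref{loc}(b), the block probabilities of the two models are equivalent. Lemma \ref{trans} and Theorem \ref{Gum} show that $M_{n,n'}-b_n$, and hence $M_n^G-b_n$, has the same continuous limit law as $M_n-b_n$. This proves (i).

\subsection{Sharpness}

Let $H=[0,1]$ and $K=1_{[-1/2,1/2]}$. Let $Y$ be uniform on $[0,1]$. Let $Z$ be independent of $Y$ and uniform on a long interval around $H$, with density $f_0$ to be chosen. For a rapidly increasing sequence $n_k$, put
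\[
s_k:=\log(1/h_{n_k}),\qquad J_k:=\lfloor\sqrt{s_k}\rfloor,\qquad q_k:=\frac{\log s_k}{72s_k}.
\]
Choose disjoint intervals $I_{kj}\subset(1/2,3/4)$ of lengths $q_k$, for $k\ge1$ and $j\le J_k$. Let $\cC$ consist of the sets $C_{kj}:=[0,1/2]\cup I_{kj}$. This class shatters no pair of points, and $(H\cC)$ holds. Below, the constants in $\lesssim$ and $c$ do not depend on $f_0$.

Suppose that \eqref{kol} holds. Take $n=n_k$, $J=J_k$, $q=q_k$ and $x:=b_n$. In both models of the preceding subsection, the probability of not exceeding $x$ tends to $e^{-1}$. Hence $x=s_k+O(\log s_k)$. Let $p$ and $p^G$ be the probabilities of a full cell in the two models. They do not depend on the cell. By \eqref{col}, with $k_0=3$, we have $p/p^G\le5$ eventually. We shall contradict this. Put
\[
\sigma^2:=\frac{2xq}{1/4-q^2},\qquad a_0:=\frac52\sigma^2-\frac13\log\sigma,
\]
so that $\sigma^2=\frac19\log x+o(1)$ and $\log J=\frac92\sigma^2+o(1)$.

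\emph{The Gaussian model.} The correlation of $G$ is a product $r_1(z,z')r_2(C,C')$, and $1-r_1r_2\le(1-r_1)+(1-r_2)$. By Lemma \ref{gauss}(i), $\cW\le2\cW_1\cW_2$. Here $\cW_1$ and $\cW_2$ are the means of $\sup e^{uG-x}$ for the two factors, and the $2$ accounts for signs. With $B$ a Brownian motion, $\cW_1=\EE\sup_{r\le4x}e^{B(r)-r/2}\lesssim x$.

The sets $C_{k'j}$ with $k'<k$ contribute at most $\sum_{k'<k}J_{k'}\le\log x$ to $\cW_2$, if $n_k$ increases fast enough. Those with $k'>k$ contribute at most $2$ if $n_{k+1}$ is large enough, by the inequalities of Dudley and Borell. The sets $C_{kj}$ are at mutual $\varrho$-distance $\sqrt2\sigma$. By Lemma \ref{gauss}(i), they contribute $\EE\max_{j\le J}e^{\sigma\xi_j-\sigma^2/2}$, with independent standard normal $\xi_j$. Now
\[
\PP(\sigma\xi_1-\sigma^2/2>a_0+r)\lesssim\sigma^{-1}e^{3\sigma^2-3a_0-3r}\lesssim e^{-3r}/J.
\]
Thus $\cW_2\lesssim e^{a_0}$, and Proposition \ref{loc}(b) gives $p^G\lesssim x^{1/2}e^{a_0-x}$.

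\emph{The empirical model.} Condition on the number $N$ of observations in the enlarged cell. With probability tending to one, $N\sim2nf_0h_n$. Take $\lfloor x\rfloor$ equally spaced points $z_i$ in the cell, and the tilts $g_{ij}:=\lambda\psi_{C_{kj},h_n,z_i}$, with $\lambda>0$ chosen so that $D(g_{ij})=x$. The third moment of $1_{C_{kj}}(Y)-1/2-q$ is $O(q)$. Hence
\[
\tfrac12Nq\lambda^2=\sigma^2+o(1),\qquad\lambda\sigma^2\longrightarrow\Delta:=\tfrac19\sqrt{8/(af_0)}.
\]
By Lemma \ref{fini}(b), it suffices to bound $\EE\max_{i,j}L_{ij}$ from below. As before \eqref{cmp}, we may use a Poisson sample of mean size $N_-:=N-N^{2/3}$.

The observations with $Y\notin\bigcup_jI_{kj}$ have a likelihood ratio $L_i^0$ that does not depend on $j$. Since $\EE(L_i^0L_{i'}^0)^{1/2}\le e^{-c|i-i'|}$, \eqref{low} gives $\EE\max_iL_i^0\ge cx$. Choose $i$ to maximise $L_i^0$, and then maximise over $j$ using the other observations, which are independent. For these we take $1-\lambda(1/2+q)$ times the original intensity, on the window of $z_i$, as reference intensity. This gives
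\[
\EE\max_{i,j}L_{ij}\ge cx\,\EE\max_{j\le J}\widetilde L_j,\qquad\widetilde L_j:=e^{-\mu\gamma}(1+\gamma)^{N_j}.
\]
The $N_j$ are independent Poisson variables of mean $\mu$, and
\[
\mu:=\tfrac12N_-q\big(1-\lambda(\tfrac12+q)\big),\qquad\gamma:=\frac\lambda{1-\lambda(\frac12+q)}.
\]
We compute
\[
\log\EE\widetilde L_1^3=\mu(3\gamma^2+\gamma^3)=3\sigma^2+\tfrac52\Delta+o(1).
\]
Under the law tilted by $\widetilde L_1^3$, the variable $\log\widetilde L_1$ has mean $\frac52\sigma^2+o(\sigma)$, variance $(1+o(1))\sigma^2$, and jumps $o(1)$. With $a_1:=a_0+5\Delta/6$, the Berry--Esseen theorem gives
\[
\PP(\log\widetilde L_1>a_1)\sim\frac{e^{-3a_1}\EE\widetilde L_1^3}{3\sqrt{2\pi}\,\sigma}\ge\frac cJ.
\]
Thus $\EE\max_j\widetilde L_j\ge ce^{a_1}$, and $p\ge cx^{1/2}e^{a_1-x}$. We conclude that $p/p^G\ge ce^{5\Delta/6}$ for large $k$. This exceeds $5$ when $f_0$ is small enough, which proves (ii).\fin

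\section{Proof of Theorem \ref{Cdf}}\label{sCdf}

\subsection{Step 1: the geometry of a block}

Consider a block made of full cubes, located at $z_n$ and of scale $\bar h$. Passing to subsequences, we may assume that $z_n\to z_*\in H$. Use the coordinates
\[
z=z_n+\bar ha,\quad h=\bar he^b,\quad\vartheta=(a,b),\quad\tau=\log\frac{F(y|z_*)}{1-F(y|z_*)},\quad t=(\vartheta,\tau).
\]
Since $h_n=o(\mh_n)$, the parameter $t$ ranges over a union $\cD$ of boundedly many boxes with sides of order one. With $\zeta=(Z-z_n)/\bar h$, define
\[
k_\vartheta(\zeta):=\frac{e^{-bd/2}K(e^{-b}(\zeta-a))}{\|K\|_2},\qquad
e_t:=k_\vartheta(\zeta)\,\frac{1_{Y\le y}-F(y|z_*)}{\sqrt{F(y|z_*)(1-F(y|z_*))}}.
\]
For the measure $P_*:=d\zeta\otimes F(\cdot|z_*)$ we have $P_*e_te_{t'}=\langle k_\vartheta,k_{\vartheta'}\rangle e^{-|\tau-\tau'|/2}$.

The map $\vartheta\mapsto k_\vartheta\in L^2(\RR^d)$ is $C^1$. The Gram matrix $\mathbf I(\vartheta)$ of its partial derivatives has determinant $e^{-2bd}\det\mathbf I_K$. This is positive: integrate a vanishing combination of the functions defining $\mathbf I_K$, first against $1$ and then against $\zeta_1,\dots,\zeta_d$, to see that it is trivial. Also $|\langle k_\vartheta,k_{\vartheta'}\rangle|<1$ for $\vartheta\ne\vartheta'$, because the supports differ.

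Multiply the conditional law $P$ of the observations by a constant, so that its density in $\zeta$ tends uniformly to $1$. By $(Hf)$ and $(HF)$, $F(y|z_n+\bar h\zeta)$ converges uniformly to $F(y|z_*)$, together with its derivative in $y\in[y_1,y_2]$. The normalised function $\psi_{C,h,z}$ can therefore be written
\[
\bar f_t=(1+r_1(t))\,e_t+r_2(t)\,k_\vartheta,
\]
where the real functions $r_1,r_2$ tend to $0$ in Lipschitz norm. For fixed $\zeta$ and $y\le y'$, the function $e_t-e_{t'}$ is constant on each of $(-\infty,y]$, $(y,y']$ and $(y',\infty)$. The conditional probabilities of these intervals are uniformly $1+o(1)$ times their values at $z_*$. Hence $P(\bar f_t-\bar f_{t'})^2=(1+o(1))P_*(e_t-e_{t'})^2$ uniformly. It follows that
\begin{equation}\label{two}
P(\bar f_t-\bar f_{t'})^2\asymp|\vartheta-\vartheta'|^2+|\tau-\tau'|,\qquad P(\bar f_t+\bar f_{t'})^2\ge c,
\end{equation}
and that, as $n\to\infty$ and $t'-t\to0$,
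\begin{equation}\label{tan}
P(\bar f_t-\bar f_{t'})^2\sim(\vartheta'-\vartheta)^\top\mathbf I(\vartheta)(\vartheta'-\vartheta)+|\tau'-\tau|.
\end{equation}

A box with sides $\eta$ in $\vartheta$ and $\eta^2$ in $\tau$ lies in a bracket of size $O(\eta)$, since $K$ is Lipschitz. With \eqref{two}, this proves $(HB)$. Proposition \ref{loc}(b) thus applies under $(HV)$ alone. The same holds for blocks truncated by $H$, and \eqref{kol} follows as in Section \ref{sGau}.

\subsection{Step 2: computation of $\cW$}

Let $t$ range over the two signed copies of $\cD$, and put $\xi_t:=uG(\bar f_t)-x$. The continuous analogue of \eqref{sy} is
\[
\cW=\int\EE_t\bigg[\frac{\sup_{t'}e^{\xi_{t'}-\xi_t-\kappa(t')}}{\int e^{\xi_{t'}-\xi_t}\,dt'}\bigg]\,dt,\qquad\PP_t:=e^{\xi_t}\PP.
\]
Under $\PP_t$, the field $\xi_{t'}-\xi_t$ keeps its covariance and has mean $-\varrho(t,t')^2/2$. Substitute $\vartheta'=\vartheta+\mathbf I(\vartheta)^{-1/2}v/u$ and $\tau'=\tau+r/u^2$. By \eqref{two} and \eqref{tan}, for $t$ away from the boundary, the field converges in law, locally uniformly, to
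\[
\langle v,\eta\rangle-|v|^2/2+B(r)-|r|/2.
\]
Here $\eta$ is standard normal in $\RR^{d+1}$, and $B$ is an independent two-sided Brownian motion.

We check that expectations converge. By \eqref{two} and the inequalities of Dudley and Borell, the supremum of $e^{(\xi_{t'}-\xi_t)/2}$ over a unit box at $(v,r)$ has mean $\lesssim e^{-c(|v|^2+|r|)}$. For the boxes of opposite sign the bound is $e^{-cx}$. Distant boxes therefore do not affect the limit of the ratio. Moreover, the rescaled ratio is at most the largest supremum over a unit box divided by the whole integral. A box with supremum below $1$ is controlled by the integral over a unit box at $t$, which has bounded negative moments by Jensen's inequality. Any other box is controlled by the exponential of its oscillation, whose $L^4$-norm is $e^{O(1+|v|+\sqrt{|r|})}$, and it has supremum above $1$ with probability $\lesssim e^{-c(|v|^2+|r|)}$. The rescaled ratios are thus bounded in $L^2$, uniformly in $t$ and $n$.

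In the limit, the ratio factorises. Its $v$-part equals $(2\pi)^{-(d+1)/2}$. The mean of its $r$-part is
\[
\EE\,\frac{\sup_re^{B(r)-|r|/2}}{\int e^{B(r)-|r|/2}\,dr}=\frac12,
\]
by the formula of Dieker and Yakir (2014) for the Pickands constant $H_1=1$. Counting both signs, and using $(H\kappa)$, we get
\[
\cW\sim u^{d+3}(2\pi)^{-(d+1)/2}\sqrt{\det\mathbf I_K}\int_\cD e^{-\kappa(t)-bd}\,dt.
\]

\subsection{Step 3: end of the proof of Theorem \ref{Cdf}}

Let $\Theta(z)$ be the integrand in the definition of $\Theta$. We have $e^{-bd}\,da\,db=h^{-d-1}\,dz\,dh$ and $x\sim\log h^{-d}$. By Proposition \ref{loc}(b), the probability of the block is equivalent to
\[
\pi^{-1-d/2}\sqrt{\det\mathbf I_K}\iint\Theta(z)\big(\log h^{-d}\big)^{1+d/2}e^{-\kappa_n(h)}\,dz\,\frac{dh}{h^{d+1}},
\]
the integral being taken over the block. This expression is additive over cells. The cells within $O(\bar h)$ of $\partial H$ form a vanishing proportion of each layer, and their probabilities are at most those of full cells. So $\Lambda$ in \eqref{poi}, with $y=0$, is $1+o(1)$ times $c_0$ times the integral in the theorem, restricted to the retained layers. The discarded layers contribute $o(1)$ to this integral when $A_2$ is large. In the degenerate case the integral tends to infinity. This completes the proof.\fin

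\section{Proof of Theorem \ref{Boot}}\label{sBoot}

It suffices to show that $\hat M_n-b_n$ is asymptotically Gumbel for every deterministic sequence $\hat f_n$ for which the left side of \eqref{pilot} is at most $\eta_n:=n^{-c/2}$. Indeed, $\hat b_n-b_n$ then converges in probability to the $(1-\alpha)$-quantile of the Gumbel law, and Theorem \ref{Gum} applies.

Such a sequence satisfies \eqref{bounds}. By Lemma \ref{trans}, we only have to compare block probabilities. In a block, the two conditional laws of the observations are within $O(\eta_n)$ in total variation. The two versions of each $\psi_{C,h,z}$ differ uniformly by $O(\eta_n)$. As $x\lesssim\log n$, the number $\eta_n$ is negligible. We can use the same fine nets in both models.

Suppose that $n\bar h^d\ge x^2$. Proposition \ref{loc}(b) applies to both models, and each $\cW$ is equivalent to its value on the fine net. The squared increments of the two fields $uG$ differ by a negligible amount. Lemma \ref{gauss}(i), with $\beta=x$, shows that the two values are equivalent.

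Suppose that $n\bar h^d<x^2$. The two Poisson counts are at negligible total variation distance. For a typical count $N\lesssim x^2$, consider \eqref{sy} for the net of \eqref{sand}. The two versions of $\PP_t$ are within $O(N\eta_n)$ in total variation, and the two versions of each $S_t$ differ by $O(N\eta_n)$. The integrands in \eqref{sy} are bounded by $1$. Hence, for each $\delta>0$, the probability $p(y)$ in either model is at most $e^\delta p(y-\delta)+e^{-x}\negl$ in the other. By Proposition \ref{loc}(a), the two probabilities are equivalent.\fin

\end{document}
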